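# LEARNING SINGLE-LAYER ReLU NETWORKS AT THE PARAMETRIC RATE IN THE PRESENCE OF ARBITRARY ADDITIVE OUTLIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $n$ outputs $\mathrm{ReLU}(Wz+b)$ of a single-layer network with unobserved Gaussian input, when outliers are added to the outputs instead of replacing them. The added vector is independent of the input, is zero with probability at least $p$, and otherwise has an arbitrary unknown distribution. Every sample may also carry Gaussian noise of unknown covariance. For a linear network, such outliers allow only logarithmic rates of estimation. We show that the ReLU removes this obstruction. Suppose the network has $k\ge2$ inputs and $d\ge 2k+4$ neurons in general position, with positive biases. Then for every $p>1/2$, we can estimate $WW^{\mathsf T}$ and $b$ with error $O(n^{-1/2})$, uniformly over the outlier distribution. The same holds for every $p>0$ if and only if the network never outputs the zero vector. The threshold $1/2$ is sharp. With zero bias, or with a single neuron, the parameters can be unidentifiable for every $p<1$. Our estimator uses the real zeros of the characteristic function, which no independent additive corruption can remove.

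## 1 INTRODUCTION

Generative models describe a distribution as the output of a neural network whose input is Gaussian. The simplest nonlinear example is one layer of rectified linear units (ReLUs). Wu et al. (2019) learned its parameters from clean outputs, assuming a non-negative bias. Bulusu et al. (2022) allowed each output to be replaced, with probability $1-p$, by an arbitrary outlier, as in Huber (1964). Their error bound does not tend to zero with the sample size, and in that model no bound can (Chen et al., 2018).

Many faults, such as interference and sensor glitches, are superimposed on a signal and do not replace it. We ask whether the error floor persists for such outliers, and whether the ReLU helps or hurts.

Additive outliers have been studied for other distributions under the name *mean-shift contamination*. For Gaussian data, consistent estimation is possible, but the minimax error decays only as a power of $1/\log n$ (Cai & Jin, 2010; Kotekal & Gao, 2024). Diakonikolas et al. (2025) treat the multivariate case. Kalavasis et al. (2026) and Diakonikolas et al. (2026) estimate the location of a general known distribution, at rates governed by the decay of its characteristic function. None of these results covers a ReLU network, whose parameters change the shape of the distribution.

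Our problem is also related to blind deconvolution. Identifying a blur from the zeros of its Fourier transform is an old idea in imaging (Cannon, 1976; Lane & Bates, 1987), and we borrow it. Gassiat et al. (2022) deconvolve unknown noise that splits into two independent blocks, whereas our outliers may have any joint law. The work here lies in proving that a rectified Gaussian has enough real Fourier zeros. To our knowledge, this has not been studied.

Our contributions are the following.

- *Parameter estimation (Sections 2 and 3):* We give a two-step estimator. Its second step uses estimating equations that are exactly unbiased under every independent additive corruption.
- *Theoretical guarantees (Section 4):* We prove the rate $n^{-1/2}$ for all $p>1/2$, and for all $p>0$ if the network never outputs zero.
- *Limits of estimation (Section 5):* We show that these conditions on $p$ are sharp, and that the assumptions on the bias and the width cannot simply be dropped.

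In short, the ReLU makes a single neuron harder to learn than a Gaussian, and gives a wide layer a far better rate. Our results concern the dependence on $n$. The constants come from compactness and are not explicit.

## 2 A NETWORK MODEL WITH ADDITIVELY CORRUPTED OUTPUTS

A network is a pair $\theta=(W,b)$, where $W\in\mathbb R^{d\times k}$ has rows $w_j$ and $b\in\mathbb R^d$. Put $X(z)=\mathrm{ReLU}(Wz+b)$, and let $\mu_\theta$ be the law of $X(z)$ for $z\sim\mathcal N(0,I_k)$.

**Definition 2.1** (Additive $p$-contamination). *The samples are independent copies of*
$$x=X(z)+g+\xi,\tag{1}$$
*where $z$, $g$ and $\xi$ are independent. The noise is $g\sim\mathcal N(0,\Gamma)$, with unknown $0\preceq\Gamma\preceq MI$. The law $\nu$ of $\xi$ is unknown and satisfies only $\nu(\{0\})\ge p$.*

For $\Gamma=0$, this is Huber's mixture $p\mu_\theta+(1-p)\mathcal G$ with $\mathcal G$ an arbitrary mixture of translates of $\mu_\theta$. No bound on the size of the outliers is assumed.

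Write $P_{\theta,\Gamma,\nu}=\mu_\theta*\mathcal N(0,\Gamma)*\nu$. Let $\mathcal V_p$ be the set of positive measures $\nu$ with mass at most one and $\nu(\{0\})\ge p$. This set is compact in the vague topology. Since $\mu_\theta$ depends on $W$ only through $WW^{\mathsf T}$, we use the distance
$$\operatorname{dist}(\theta,\theta')=\min_{O^{\mathsf T}O=I_k}\big\|[\,WO-W',\ b-b'\,]\big\|_F .$$

**Definition 2.2.** *A network is* admissible *if:*

- *$k\ge2$, $d\ge2k+4$, and all $b_j>0$;*
- *any $k$ rows of $W$ are linearly independent;*
- *any $k+1$ rows of $[W,b]$ are linearly independent.*

*It is* never silent *if $a(\theta):=\mu_\theta(\{0\})$ equals zero.*

Because $b>0$, a network is never silent exactly when its rows lie in no open half-space through the origin. In that case $X(z)\neq0$ for every $z$. Among admissible networks this condition is open, since it places the origin in the interior of the convex hull of the rows.

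For fixed $b>0$ and dimensions as above, a standard Gaussian matrix $W$ is almost surely admissible. It is never silent with probability $1-2^{1-d}\sum_{j<k}\binom{d-1}{j}$ (Wendel, 1962). This tends to one as $d\to\infty$ with $d\ge(2+\varepsilon)k$.

Throughout, $\Theta$ is a compact set of admissible networks of a fixed size. We assume one of two conditions:

**(a)** $p>1/2$;

**(b)** $p>0$, and every network in $\Theta$ is never silent.

## 3 ESTIMATING THE PARAMETERS FROM FOURIER ZEROS

Write $\hat\sigma(t)=\int e^{it\cdot x}d\sigma(x)$ and $\psi_\theta=\hat\mu_\theta$. Independence in (1) gives
$$\mathbb E\,e^{it\cdot x}=\psi_\theta(t)\,e^{-t^{\mathsf T}\Gamma t/2}\,\hat\nu(t).\tag{2}$$
At a real zero of $\psi_\theta$, the left side vanishes whatever $\Gamma$ and $\nu$ are. We can therefore test a candidate $\theta'$ by evaluating the empirical characteristic function on the zeros of $\psi_{\theta'}$. Given measures $\Lambda_{\theta',1},\dots,\Lambda_{\theta',L}$ on those zeros and the empirical law $P_n$, define
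$$J_n(\theta')=\max_{l\le L}\Big|\int \hat P_n\,d\Lambda_{\theta',l}\Big|.\tag{3}$$

We minimize (3) near a rough first estimate. For that estimate, fix a dense sequence $(h_j)$ in the unit ball of $C_0(\mathbb R^d)$ and put $\rho(P,P')=\sum_{j\ge1}2^{-j}|\int h_j\,d(P-P')|$. This metrizes the vague topology on measures of mass at most one.

**Algorithm 1: Learning a ReLU layer under additive outliers**

**Input:** The samples; $\Theta$, $p$ and $M$; the radius $r_0$ and the measures $\Lambda_{\theta',l}$ of Proposition 4.2.

1. Choose $(\theta_0,\Gamma_0,\nu_0)$ minimizing $\rho(P_n,P_{\theta,\Gamma,\nu})$ over $\theta\in\Theta$, $0\preceq\Gamma\preceq MI$ and $\nu\in\mathcal V_p$.
2. Let $\mathcal T$ be a fixed maximal $n^{-1/2}$-separated subset of $\Theta$. Choose $\hat\theta$ minimizing $J_n$ over the points of $\mathcal T$ within $r_0/2$ of $\theta_0$. If there are none, take $\hat\theta=\theta_0$.

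**Output:** $\hat\Sigma=\hat W\hat W^{\mathsf T}$ and $\hat b$.

The second step searches $O(n^{d(k+1)/2})$ points. We do not claim computational efficiency in high dimension.

## 4 THEORETICAL GUARANTEES

All proofs for this section are in the appendix. The first proposition makes the first step consistent.

**Proposition 4.1.** *Assume (a) or (b). If $\theta,\theta'\in\Theta$, $\nu,\nu'\in\mathcal V_p$ and $P_{\theta,\Gamma,\nu}=P_{\theta',\Gamma',\nu'}$, then $\operatorname{dist}(\theta,\theta')=0$.*

The second proposition shows that the zeros detect a parameter error to first order, and that the outliers cannot conceal it.

**Proposition 4.2.** *Assume (a) or (b). There are $L,R,c,r_0>0$, depending only on $\Theta,p,M$, with the following property. For each $\theta'\in\Theta$ there are positive measures $\Lambda_{\theta',1},\dots,\Lambda_{\theta',L}$ of mass at most one, supported on $\{t:\psi_{\theta'}(t)=0,\ \|t\|\le R\}$, such that*
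$$\max_{l\le L}\Big|\int\hat P_{\theta,\Gamma,\nu}\,d\Lambda_{\theta',l}\Big|\ge c\operatorname{dist}(\theta,\theta')\tag{4}$$
*whenever $\operatorname{dist}(\theta,\theta')\le r_0$, $0\preceq\Gamma\preceq MI$ and $\nu\in\mathcal V_p$.*

The proof goes to high frequency in a direction where at most four activation patterns contribute to $\psi_\theta$. The zeros of the resulting sum solve a quadratic equation. Positive bias ensures that real solutions exist, because it makes "all neurons on" more likely than "all neurons off."

Under (a), we have $|\hat\nu|\ge2p-1$, so the outliers create no zeros of their own. Under (b) they can create zeros, and we show that these cannot cover the zeros of the network.

The two propositions give our main result. It also allows a fraction $q$ of replacement outliers.

**Theorem 4.3.** *Assume (a) or (b). Draw $n$ samples from (1) with $\theta\in\Theta$, and let an adversary who sees them replace at most $qn$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*
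$$\|\hat\Sigma-WW^{\mathsf T}\|_F+\|\hat b-b\|\le K\left(q+\sqrt{\frac{\log(2/\delta)}{n}}\right).\tag{5}$$
*The constant $K$ depends only on $\Theta$, $p$ and $M$.*

For $q=0$, this is the rate in $n$ that Wu et al. (2019) obtain from clean data. Under (b), it holds even when 99% of the samples are outliers and the rest are noisy.

Guarantees for Huber's model, including that of Bulusu et al. (2022), count every additive outlier as a replacement and so retain a floor. In (5), only the true replacements contribute a floor.

Without the ReLU, one can identify at best $WW^{\mathsf T}+\Gamma$. Even if $\Gamma=0$ is known, outliers of the form $\xi=Wv$ reproduce the Gaussian mean-shift problem and its logarithmic rates.

## 5 LIMITS OF ESTIMATION

In this section $\Gamma=0$ and $q=0$.

*Dependence on the clean fraction.* A network that is sometimes silent can serve as the outlier distribution for another network.

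**Proposition 5.1.** *If $\theta$ is admissible and $p<a(\theta)$, then no number of samples distinguishes $\theta$ from any sufficiently close $\theta'$.*

*Proof.* By continuity, $a(\theta')\ge p$. The law $\mu_\theta*\mu_{\theta'}$ arises from $\theta$ with $\nu=\mu_{\theta'}$, and also from $\theta'$ with $\nu=\mu_\theta$. ∎

Thus (5) holds on a neighborhood of an admissible $\theta$ for every $p>0$ if and only if $\theta$ is never silent. Moreover, $a(\theta)\to1/2$ when $b\to0$ and the rows approach a common nonzero vector. Hence the constant $1/2$ in (a) cannot be lowered.

*Dependence on the bias and the width.* Outside the admissible class, the error floor can persist at every contamination level.

**Proposition 5.2.** *Suppose one of the following holds:*

1. *$a(\theta)>1/2$, as happens for sufficiently negative biases.*
2. *The rows are nonzero and orthogonal, and $0\le b_j\le\|w_j\|/2$. This includes $d=1$.*
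3. *$b=0$, and the rows are nonzero with pairwise angles below a constant depending on $k$ and $d$.*

*Then there is $c_\theta>0$ such that, for every $p<1$, the networks $(W,b)$ and $((1+c_\theta(1-p))W,\,b)$ can produce the same law in (1).*

*Proof.* We first show that $\mu=\mu_\theta$ has a convolution inverse among finite signed measures. In case 1, a geometric series provides it. For the other cases we use Wiener's lemma (Rudin, 1962): a measure $c\,\delta_0+f(x)dx$ with $f\in L^1$ is invertible if its Fourier transform is bounded away from zero.

In case 2, $\mu$ is the convolution of its coordinate laws. With zero bias, each has a transform with real part at least $1/2$. The bias changes this transform by at most $\sqrt{2/\pi}\,b_j/\|w_j\|<0.4$.

In case 3, the law of $z\,1\{w_1\cdot z>0\}$ has a transform with real part at least $1/2$. By rotation invariance, the norm of its inverse depends only on $k$. Its image under $W$ has an inverse of no larger norm. For small angles, $\mu$ is close to this image in total variation, so $\mu$ is invertible too.

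Now let $\mu'$ correspond to $((1+\eta)W,b)$. Comparing the latent Gaussians gives $\|\mu'-\mu\|=O(\eta)$. For small $\eta$, the series $\sigma=\log(\delta_0+\mu^{-1}*(\mu'-\mu))$ converges. It has total mass zero and norm $O(\eta)$, and $\mu'=\mu*e^{\sigma}$. Hence
$$\mu*e^{\sigma_+}=\mu'*e^{\sigma_-}.$$
The measures $e^{-\|\sigma\|/2}e^{\sigma_\pm}$ are probability laws with mass at least $e^{-\|\sigma\|/2}$ at zero. This is at least $p$ for $\eta=c_\theta(1-p)$. ∎

The last step is the usual factorization of quasi-infinitely divisible laws (Lindner et al., 2018; Berger, 2019).

## 6 CONCLUSION

Generic ReLU layers with positive bias and $d\ge2k+4$ can be learned at the parametric rate under arbitrary additive outliers and unknown Gaussian noise. A majority of samples free of outliers always suffices. Any positive fraction suffices exactly when the network is never silent. We have not settled the case $k=1$ or general widths below $2k+4$. Explicit constants and an algorithm that is efficient in high dimension also remain open.

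## A APPENDIX

All networks below are admissible, and primes refer to a second network. We write $\mu=\mu_\theta$, $\psi=\psi_\theta$ and $a=a(\theta)$. The latent Gaussian density is $\varphi$.

### A.1 CELLS AND FOURIER TOOLS

For $T\subseteq[d]$, let $D_T$ be the coordinate projection onto $T$, and let $V_T=\operatorname{range}(D_TW)$. The *cell* $Q_T$ is the closure of the set where the pre-activations are positive on $T$ and negative off $T$. Let $\mu_T$ be the image of $\varphi1_{Q_T}$ under $X$. Then $\mu=\sum_T\mu_T$, and $\mu_T$ is supported on $D_Tb+V_T$.

By admissibility, every nonempty cell is a polyhedron that contains no line and has exactly $k$ edges at each vertex. Each edge lies on a line cut out by $k-1$ neurons, and distinct such lines are not parallel.

The reflected cell $-Q_\emptyset$ lies in $Q_{[d]}$ and misses a neighborhood of the origin, which $Q_{[d]}$ contains. Hence
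$$\|\mu_{[d]}\|>a.\tag{6}$$

For a subspace $V$ and a finite positive measure $\sigma$, let $\sigma^V$ be the restriction of $\sigma$ to the cosets of $V$ that have positive mass. In particular, $\sigma^{\rm at}:=\sigma^{\{0\}}$ is the atomic part. If a measure charges no coset, neither does its convolution with another measure. Therefore
$$(\sigma*\sigma')^V=\sigma^V*\sigma'^V,\qquad \mu^V=\sum_{T:\,V_T\subseteq V}\mu_T.\tag{7}$$

We also need the following implication:
$$|T|>k,\quad T'\ne\emptyset,\quad V'_{T'}\subseteq V_T\quad\Longrightarrow\quad T'=T,\quad V'_T=V_T.\tag{8}$$
Indeed, $V_T$ contains no coordinate vector, which rules out $|T'|\le k$. Both spaces then have dimension $k$, so they are equal and have the same coordinate support.

The next lemma is a standard vertex expansion (compare Brion, 1988). It holds for any nondegenerate Gaussian density $\varphi$.

**Lemma A.1.** *Suppose $\alpha=W^{\mathsf T}D_Tu$ is orthogonal to no edge of $Q_T$. Define*
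$$\epsilon_{T,u}=\sum_{v}\frac{i^k|\det(e_1,\dots,e_k)|}{\prod_j\alpha\cdot e_j}\,\varphi(v)\,\delta_{X(v)},$$
*where $v$ runs over the vertices of $Q_T$ and $e_1,\dots,e_k$ are the edge directions leaving $v$. For every $s\in\mathbb R^d$,*
$$\lambda^k\hat\mu_T(s+\lambda u)-\hat\epsilon_{T,u}(s+\lambda u)\to0\qquad(\lambda\to\infty).$$

*Proof.* A face $Q$ of positive dimension contains an edge, so the component $\alpha_Q$ of $\alpha$ tangent to $Q$ is nonzero. For a Schwartz function $f$, the divergence theorem gives
$$i\lambda\int_Qfe^{i\lambda\alpha\cdot z}=\sum_{Q'}\frac{\alpha_Q\cdot n_{Q'}}{\|\alpha_Q\|^2}\int_{Q'}fe^{i\lambda\alpha\cdot z}-\int_Q\frac{\alpha_Q\cdot\nabla f}{\|\alpha_Q\|^2}\,e^{i\lambda\alpha\cdot z}.\tag{9}$$
Here $Q'$ runs over the facets of $Q$, with outer unit normals $n_{Q'}$.

Apply (9) $k$ times, starting from $Q_T$. The remaining integrals over faces of positive dimension tend to zero by the Riemann–Lebesgue lemma. A vertex is reached only by losing a dimension at every step. It therefore contributes $f(v)e^{i\lambda\alpha\cdot v}$ times a coefficient that depends only on $\alpha$ and the cone at $v$. Taking $f$ to be a product function on that cone gives the stated coefficient. ∎

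**Lemma A.2.** *Let $\nu\in\mathcal V_p$ with $p>0$.*

1. *If a finite complex measure $\sigma$ satisfies $\hat\sigma(s+\lambda u)\to0$ as $\lambda\to\infty$, for some $u$ and all $s$, then $\sigma$ has no atoms.*
2. *If $\epsilon\neq0$ is finitely supported, then $\epsilon*\nu^{\rm at}\ne0$.*
3. *Among any $N\ge2/p$ points $t_1,\dots,t_N$, some pair $j<l$ has $\operatorname{Re}\hat\nu(t_l-t_j)\ge p/2$.*

*Proof.* For part 1, average $\hat\sigma(s+\lambda u)e^{-i\lambda u\cdot x_0}$ over long intervals of $\lambda$. The limit is the transform of $\sigma$ restricted to $\{x:u\cdot x=u\cdot x_0\}$, so this restriction is zero.

For part 2, the transform of $\nu^{\rm at}$ is nonzero near the origin, and $\hat\epsilon$ is analytic and not identically zero.

Part 3 is van der Corput's argument (Kamae & Mendès France, 1978). We have $\sum_{j,l}\hat\nu(t_l-t_j)=\int|\sum_je^{it_j\cdot x}|^2d\nu\ge pN^2$, and the diagonal terms contribute at most $N$. ∎

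### A.2 A FOUR-CELL LIMIT AND ITS ZEROS

Move a latent direction to its negative along a generic path. The number of rows having positive inner product with it changes by one at a time, so at some point it equals $\lfloor d/2\rfloor$. Let $S$ be that set of rows. Then $|S|,|S^c|\ge k+2$, and both $Q_S$ and $Q_{S^c}$ have full-dimensional recession cones.

Call the sets $\emptyset,S,S^c,[d]$ *special*, and put $V=V_S\oplus V_{S^c}$. For $t\in\mathbb R^d$, define
$$\alpha=W^{\mathsf T}D_St,\quad\beta=W^{\mathsf T}D_{S^c}t,\quad\omega_1=b^{\mathsf T}D_St,\quad\omega_2=b^{\mathsf T}D_{S^c}t,\quad\zeta_j=e^{i\omega_j}.$$
The $2k+2$ linear functions $\alpha,\beta,\omega_1,\omega_2$ are independent. We complete them to coordinates on $\mathbb R^d$. The special cells contribute
$$\Psi(t)=a+A(\alpha)\zeta_1+B(\beta)\zeta_2+C(\alpha+\beta)\zeta_1\zeta_2\tag{10}$$
to $\psi(t)$. Here $A,B,C$ are the Fourier transforms of $\varphi$ restricted to $Q_S,Q_{S^c},Q_{[d]}$. They are real-analytic and vanish at infinity, and the modulus of each has its unique maximum at zero.

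**Lemma A.3.** *We have $V_T\subseteq V$ exactly when $T$ is special. There is $\kappa\in V^\perp$ such that:*

- *$\omega_1(\kappa),\omega_2(\kappa)\in2\pi\mathbb Z$;*
- *for non-special $T$, the vector $W^{\mathsf T}D_T\kappa$ is nonzero, and it is parallel to $w_j$ only if $T\triangle\{j\}$ is special.*

*We can choose $\kappa$ outside any given proper subspace of $V^\perp$. As $m\to\infty$ through the integers, $\psi(\cdot+m\kappa)\to\Psi$ locally uniformly with all derivatives.*

*Proof.* As $\kappa$ ranges over the vectors of $V^\perp$ supported on $S$, the vector $W^{\mathsf T}D_T\kappa$ ranges over
$$\operatorname{span}\{w_j:j\in S\cap T\}\cap\operatorname{span}\{w_j:j\in S\setminus T\}.$$
This space is zero if one part is empty, and it is $\mathbb Rw_j$ if one part is $\{j\}$. Otherwise it has dimension at least two, because $|S|\ge k+2$ and $k\ge2$. The same holds for $S^c$.

This proves the first claim. It also shows that the second requirement on $\kappa$ excludes only finitely many proper subspaces of $V^\perp$. The first requirement defines a subgroup that spans $V^\perp$, and finitely many proper subspaces cannot cover such a subgroup.

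Finally, $e^{im\kappa\cdot X}=1$ on the special cells, and the Riemann–Lebesgue lemma applies on all the others. ∎

To solve $\Psi=0$, put
$$G=aA-\bar BC,\qquad F=a^2+|A|^2-|B|^2-|C|^2,\qquad H=4|G|^2-F^2.$$
A zero requires $|a+A\zeta_1|=|B+C\zeta_1|$, that is, $F+2\operatorname{Re}(G\zeta_1)=0$. Where $H>0$, this equation has two simple solutions on the unit circle, and
$$2G\zeta_1=-F\pm i\sqrt H,\qquad\zeta_2=-\frac{a+A\zeta_1}{B+C\zeta_1}.\tag{11}$$

Call these zeros *regular*. Simplicity implies that $B+C\zeta_1\ne0$, and that the last fraction crosses the unit circle transversally as $\omega_1$ varies. Hence $\partial\Psi/\partial(\omega_1,\omega_2)$ is invertible as a real $2\times2$ matrix. For $a=0$, regularity means that the three terms of (10) form a nondegenerate triangle.

A *patch* is the graph of an analytic branch $(\omega_1,\omega_2)$ of regular zeros over a ball in the other $d-2$ coordinates.

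**Lemma A.4** (Rigidity). *Let $Z$ be a patch.*

1. *Consider*
$$\tilde\Psi=\tilde a+\tilde A(\alpha)\zeta_1+\tilde B(\beta)\zeta_2+\tilde C(\alpha,\beta)\zeta_1\zeta_2,$$
*where $\tilde a$ is a constant that is zero if $a=0$, and the other coefficients are real-analytic with at most linear growth. If $\tilde\Psi$ vanishes on $Z$, then $(\tilde a,\tilde A,\tilde B,\tilde C)$ is a constant multiple of $(a,A,B,C)$.*
2. *If $a=0$, then $Z$ lies in no affine hyperplane.*

*Proof.* Let $\mathbb K$ be the field of quotients of complex-valued real-analytic functions of $(\alpha,\beta)\in\mathbb R^{2k}$. We regard its elements as functions on $Z$ by restriction.

We claim that $\sqrt H\notin\mathbb K$. Otherwise, taking real parts gives $\sqrt H=f_1/f_2$ on an open set, with $f_1,f_2$ real-valued and analytic. Then $Hf_2^2=f_1^2$ everywhere, so $H\ge0$ everywhere. But $H\to-(a^2-|A(\alpha)|^2)^2$ as $\beta\to\infty$, and this limit is negative for some $\alpha$.

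*Part 1.* By (11), the elements $1,\zeta_1,\zeta_2,\zeta_1\zeta_2$ span the quadratic extension $\mathbb K(\sqrt H)$. Their linear relations over $\mathbb K$ therefore form a two-dimensional space. The equation $\Psi=0$ and its complex conjugate give two relations, which are independent because $a^2\not\equiv|C|^2$. Thus
$$(\tilde a,\tilde A,\tilde B,\tilde C)=\lambda_1(a,A,B,C)+\lambda_2(\bar C,\bar B,\bar A,a),\qquad\lambda_1,\lambda_2\in\mathbb K.$$

If $a=0$, the first entry gives $\lambda_2=0$. Then $\lambda_1=\tilde A(\alpha)/A(\alpha)=\tilde B(\beta)/B(\beta)$ is constant.

If $a>0$, subtract a constant multiple of $\Psi$ to make $\tilde a=0$. Eliminating $\lambda_1$ and $\lambda_2$ gives
$$\tilde A\,(a\bar A-\bar CB)=\tilde B\,(a\bar B-\bar CA)\quad\text{on }\mathbb R^{2k}.$$
Fix $\alpha$ and send $\beta$ to infinity along a generic ray. By Lemma A.1, $B$ and $C$ are $O(\|\beta\|^{-2})$. Hence $\tilde A\bar A=0$, and so $\tilde A\equiv0$. By symmetry $\tilde B\equiv0$. Then $\tilde C$ vanishes on an open set, and therefore everywhere.

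*Part 2.* Put $\vartheta_1=\arg(\bar BC\zeta_1)$ and $\vartheta_2=\arg(\bar AC\zeta_2)$. These angles determine the shape of the triangle. For $a=0$, the quantity $H$ is symmetric in $|A|,|B|,|C|$. So (11) and its analogue for $\zeta_2$ give $\cot\vartheta_j\in\sqrt H\,\mathbb K$. The differential $d\vartheta_j$ thus has coefficients in $\sqrt H\,\mathbb K$, while $d\omega_j-d\vartheta_j$ has coefficients in $\mathbb K$.

Suppose $Z$ lies in a hyperplane. Then $c_1d\omega_1+c_2d\omega_2$ has constant coefficients for some $(c_1,c_2)\neq0$. Since $\sqrt H\notin\mathbb K$, we get $c_1d\vartheta_1+c_2d\vartheta_2=0$. By the law of sines, $d\log|A/C|$ and $d\log|B/C|$ are then linearly dependent on an open set. By analyticity, they are dependent wherever they are defined.

Now take $\beta=-\alpha$, with $\alpha$ small and generic. There $d\log|C|=0$, while $d\log|A|$ and $d\log|B|$ are nonzero and involve different variables. This is a contradiction. ∎

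**Lemma A.5** (Existence of zeros). *The function $\Psi$ has a regular zero. If $a=0$, then for every $N$ and $\varepsilon>0$ there are $t_1,\dots,t_N$ such that each $t_l-t_j$, $j<l$, is within $\varepsilon$ of a regular zero.*

*Proof. The case $a>0$.* By (6) and continuity, some $\alpha_*\ne0$ has $|C(\alpha_*)|=a$. Put $\beta=\alpha_*-\alpha$. As functions of $\alpha$, the analytic functions $|A|^2$ and $|B|^2$ have different maximizers, so they are not identical. Choose a large $\alpha$ with $|A|\ne|B|$ and $|A|+|B|<2a$. Then
$$H\ge(|A|-|B|)^2\big(4a^2-(|A|+|B|)^2\big)>0.$$

*The case $a=0$.* Let $E_1,E_2,E_3$ denote $\hat\epsilon_{T,u}(s)$ for $T=S,S^c,[d]$. We first find $u$ and an arbitrarily small $s$ for which these three numbers sum to zero and form a nondegenerate triangle.

Choose unbounded edges of $Q_S$ and $Q_{S^c}$ with non-parallel unit directions $e,e'$ and endpoints $v,v'$. Choose generic $\alpha_0\perp e$ and $\beta_0\perp e'$. They are orthogonal to no other edge of their respective cells. Also, $\alpha_0+\beta_0$ is orthogonal to no edge of $Q_{[d]}$, because $e^\perp+e'^\perp=\mathbb R^k$.

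Let $u$ have coordinates $\alpha=\alpha_0+\tau e$ and $\beta=\beta_0+\tau'e'$, with the rest zero. For fixed $s$, as $\tau,\tau'\to0$,
$$E_1=\frac{i^k(r+o(1))}{\tau}e^{is\cdot X(v)},\qquad E_2=\frac{i^k(r'+o(1))}{\tau'}e^{is\cdot X(v')},\qquad E_3\to E_0(s).$$
Here $r,r'$ are nonzero real numbers, and $E_0$ is a nonzero exponential sum.

Pick a small $s$ with $E_0(s)\ne0$. Changing $\omega_2(s)$ rotates $E_0(s)$ and fixes $s\cdot X(v)$. We may therefore assume that $E_0(s)$ is not a real multiple of $i^ke^{is\cdot X(v)}$.

Consider a segment $|\tau|+|\tau'|=\eta$ in the quadrant $r/\tau>0>r'/\tau'$. The intermediate value theorem gives a point on it with $|E_1+E_3|=|E_2|$. The arguments of $E_1+E_3$ and $-E_2$ differ by $O(\|s\|)+o(1)$ as $\eta\to0$. Changing $\omega_1(s)$ rotates $E_1$ and $E_3$ together and fixes $E_2$. A small change therefore gives $E_1+E_2+E_3=0$, with $E_1$ and $E_3$ not collinear.

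Fix this $u$ and $s$, with $\|s\|<\varepsilon/2$. Suppose $\lambda$ is large and $e^{i\lambda u\cdot X(v)}$ is close to one at every vertex $v$. By Lemma A.1, the three terms of $\lambda^k\Psi(s+\lambda u)$ are close to $E_1,E_2,E_3$. Small changes of $\omega_1,\omega_2$ close the triangle exactly, which gives a regular zero within $\varepsilon$ of $\lambda u$.

By the pigeonhole principle, there are widely spaced $\lambda_1<\dots<\lambda_N$ whose differences all have this property. Take $t_j=\lambda_ju$. ∎

### A.3 PROOF OF PROPOSITION 4.1

*Step 1: The Gaussian noises agree.* We claim that for generic $u$, there is an $s$ for which $(\psi\hat\nu)(s+\lambda u)$ is not $o(\lambda^{-k})$. If $a>0$, this follows from Lemma A.2(1), because $\mu*\nu$ has an atom.

If $a=0$, some neuron is active on each edge, so $X$ is nonconstant along it. For generic $u$, Lemma A.1 therefore applies to every cell. Put $\epsilon_u=\sum_T\epsilon_{T,u}$.

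Take a vertex $v$ of $Q_{[d]}$. It is the only preimage of $X(v)$, since at least $k$ neurons are active there. Let $I$ index the $k$ neurons that vanish at $v$, and let $(e_j)_{j\in I}$ be the basis dual to their rows. Let $y_j^\pm$ be the derivative of $X$ at $v$ in direction $\pm e_j$. Then $y_j^++y_j^-$ is the $j$th coordinate vector. Summing over the $2^k$ cells at $v$ gives
$$\epsilon_u(\{X(v)\})=i^k|\det(e_j)_{j\in I}|\,\varphi(v)\prod_{j\in I}\frac{u_j}{(u\cdot y_j^+)(u\cdot y_j^-)}\ne0.$$
By Lemma A.2(2), $\epsilon_u*\nu$ has an atom. The claim follows from Lemmas A.1 and A.2(1).

Equality of the observed laws gives $|\psi\hat\nu|(t)\le e^{-t^{\mathsf T}(\Gamma'-\Gamma)t/2}$. The claim forces $\Gamma'\preceq\Gamma$, and symmetry gives equality. Hence $\mu*\nu=\mu'*\nu'$.

*Step 2: The affine ranges agree.* Put $V_0=\operatorname{range}W$. We show that $\operatorname{range}W'=V_0$ and $b'-b\in V_0$.

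Assume (a). Apply (7) and (8) with the subspace $V_0$, and take Fourier transforms at $\lambda u$ for $u\perp V_0$. This gives
$$(a+m_0e^{i\lambda u\cdot b})f_0(\lambda)=(a'+m_1e^{i\lambda u\cdot b'})f_1(\lambda).$$
Here $f_0,f_1$ have real part at least $2p-1$, and $m_0>a$ by (6). Also, $m_1>a'$ if the ranges agree, and $m_1=0$ otherwise.

The left side never vanishes, and its continuous argument is $\lambda u\cdot b+O(1)$. The argument of the right side is $\lambda u\cdot b'+O(1)$ if the ranges agree, and is bounded otherwise. Since $b\notin V_0$, the ranges agree and $b-b'\in V_0$.

Assume (b). The measure $\mu*\nu$ charges a coset of $V_0$, so $\mu'$ does too. By (8), the ranges agree. After a linear change of the second latent variable, we may take $W'=W$, with another Gaussian density $\varphi'$.

For $T\in\{S,S^c,[d]\}$, equations (7) and (8) give $\mu_T*\nu^{V_T}=\mu'_T*\nu'^{V_T}$. Lemmas A.1 and A.2(1) then yield, for generic $u$,
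$$\epsilon_{T,u}*\nu^{\rm at}=\epsilon'_{T,u}*\nu'^{\rm at}.\tag{12}$$

Let $e$ be the direction of an unbounded edge of $Q_S$. The cell $Q'_S$ has the same recession cone. It has at most one edge parallel to $e$, and such an edge is unbounded. Thus each side of (12) for $T=S$ has at most one vertex with a pole at $\alpha\cdot e=0$, and the left side has exactly one.

Multiply by $\alpha\cdot e$ and let $\alpha$ approach a generic point of $e^\perp$. We obtain $\nu'^{\rm at}=c_0\,\delta_h*\nu^{\rm at}$ for some $c_0\ne0$ and $h\in\mathbb R^d$. By Lemma A.2(2), equation (12) becomes $\epsilon_{T,u}=c_0\,\delta_h*\epsilon'_{T,u}$.

For $T=S$, both measures are supported on vectors that vanish off $S$, so $h$ vanishes off $S$. For $T=S^c$, we find that $h$ vanishes on $S$. Hence $h=0$, and the case $T=[d]$ shows that $b+V_0$ meets $b'+V_0$.

*Step 3: The latent Gaussians agree.* By Step 2, the pre-activations of the second network can be written as $Wz'+b$, where $z'$ has a nondegenerate Gaussian density $\varphi'$, possibly not centered. Define $\Psi'$ by (10), using $\varphi'$ in place of $\varphi$. Equation (7) and Lemma A.3 give
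$$\Psi\,\widehat{\nu^V}=\Psi'\,\widehat{\nu'^V}.$$

There is a patch of $\Psi$ on which $\widehat{\nu'^V}$ does not vanish. Under (a), any patch works. Under (b), this follows from Lemma A.5, Lemma A.2(3) and the uniform continuity of $\widehat{\nu'^V}$.

The function $\Psi'$ vanishes on that patch. By Lemma A.4, $\varphi'$ is a constant multiple of $\varphi$ on $Q_{[d]}$. Hence $\varphi'=\varphi$, so the original parameters satisfy $b'=b$ and $W'W'^{\mathsf T}=WW^{\mathsf T}$. ∎

### A.4 PROOF OF PROPOSITION 4.2

By dominated convergence, $\psi_\theta(t)$ is continuously differentiable in $\theta$. Its derivative in direction $\dot\theta=(\dot W,\dot b)$ is
$$\dot\psi(t)=\mathbb E\big[i\,t\cdot\dot X\,e^{it\cdot X}\big],\qquad\dot X=D_T(\dot Wz+\dot b)\ \text{ on }Q_T.$$
It is also analytic in $t$, and all its $t$-derivatives are continuous in $\theta$. Put $\dot\Sigma=\dot WW^{\mathsf T}+W\dot W^{\mathsf T}$.

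**Lemma A.6.** *Suppose $(\dot\Sigma,\dot b)\neq0$. There is a $\kappa$ as in Lemma A.3 with the following property. For every regular zero $t_0$ of $\Psi$, every $\varepsilon>0$ and all large $m$, the function $\psi$ has an analytic graph of zeros $\gamma:U\to\mathbb R^d$, over a ball $U\subset\mathbb R^{d-2}$, such that:*

- *the graph lies within $\varepsilon$ of $t_0+m\kappa$;*
- *$\partial\psi/\partial(\omega_1,\omega_2)$ is invertible on it;*
- *$\dot\psi$ is not identically zero on it;*
- *it lies in no affine hyperplane if $a=0$.*

*Proof.* Take a small patch $Z$ through $t_0$. By Lemma A.3 and the implicit function theorem, $\psi(\cdot+m\kappa)$ has graphs of zeros converging uniformly to $Z$. This gives the first two properties. The fourth follows from Lemma A.4(2), since affine independence of $d+1$ points is an open condition.

For the third, we show that a multiple of $\dot\psi(\cdot+m\kappa)$ converges locally uniformly to a function that is not identically zero on $Z$.

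*Case 1: Some column of $[\dot W,\dot b]$ lies outside $V$.* Choose $\kappa$ not orthogonal to that column. Define the affine functions
$$\ell_1(z)=\kappa^{\mathsf T}D_S(\dot Wz+\dot b),\qquad\ell_2(z)=\kappa^{\mathsf T}D_{S^c}(\dot Wz+\dot b).$$
Their sum is not identically zero. By the Riemann–Lebesgue lemma, $\dot\psi(\cdot+m\kappa)/(im)$ converges to (10) with constant term zero and with $\varphi$ multiplied by $\ell_1$, $\ell_2$ and $\ell_1+\ell_2$ on the three cells.

If this limit vanished on $Z$, Lemma A.4 would make $\ell_1$, $\ell_2$ and $\ell_1+\ell_2$ equal to one constant. That constant would be zero, a contradiction.

*Case 2: All columns lie in $V$.* On the special cells, $\kappa\cdot\dot X=0$. Their contributions to $\dot\psi(t+m\kappa)$ therefore do not depend on $m$. On $Q_S$, $Q_{S^c}$ and $Q_{[d]}$, the factor $t\cdot\dot X$ depends on $t$ only through $\alpha$, $\beta$ and $(\alpha,\beta)$, respectively.

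On a non-special cell, the term containing $t\cdot\dot X$ tends to zero. Apply (9) once to the term containing $m\kappa\cdot\dot X$. Facets have positive dimension because $k\ge2$. Hence all resulting integrals tend to zero, except those over facets on which $\kappa\cdot X$ is constant.

By Lemma A.3, each such facet is shared with a special cell, so $e^{im\kappa\cdot X}=1$ on it. Its contribution is $\int fe^{it\cdot X}$ for a rapidly decaying $f$ that does not depend on $t$ or $m$. Assign this term to that special cell. The limit of $\dot\psi(\cdot+m\kappa)$ then has the form $\tilde\Psi$ of Lemma A.4.

Suppose $\tilde\Psi$ vanishes on $Z$, so that $\tilde C=c_0C$ for a constant $c_0$. Invert the Fourier transform and test against a smooth $h$ compactly supported in the open positive orthant. The facet terms disappear, because $X$ maps the facets of $Q_{[d]}$ to the boundary of the orthant. With $y=Wz+b$, Gaussian integration by parts gives
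$$\mathbb E\Big[\dot b\cdot\nabla h(y)+\tfrac12\langle\dot\Sigma,\nabla^2h(y)\rangle-c_0h(y)\Big]=0.\tag{13}$$

Choose affine coordinates in which $y$ has law $\varphi\otimes\delta_0$. The distribution on the left of (13) is a finite sum of polynomials times $\varphi$, tensored with distinct derivatives of $\delta_0$. It vanishes near $b$, so all these polynomials vanish and the distribution is zero everywhere.

Its Fourier transform is $(i\,\dot b\cdot t-\tfrac12t^{\mathsf T}\dot\Sigma t-c_0)\,\mathbb Ee^{it\cdot y}$. Hence $\dot b=0$ and $\dot\Sigma=0$, a contradiction. ∎

We now make this uniform. Let $\mathcal Q$ be the compact set of quadruples $(\theta,\dot\theta,\Gamma,\nu)$ such that:

- $\theta\in\Theta$, $0\preceq\Gamma\preceq MI$ and $\nu\in\mathcal V_p$;
- $\|\dot\theta\|_F=1$, and $W^{\mathsf T}\dot W$ is symmetric.

The symmetry gives $\|\dot\Sigma\|_F^2=2\|\dot WW^{\mathsf T}\|_F^2+2\|W^{\mathsf T}\dot W\|_F^2$. Thus $(\dot\Sigma,\dot b)\ne0$ throughout $\mathcal Q$.

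Near each point of $\mathcal Q$, we construct probability measures $\Lambda_\theta$, carried by zeros of $\psi_\theta$ in a bounded set, such that
$$\mathcal I=\int\dot\psi(t)\,e^{-t^{\mathsf T}\Gamma t/2}\,\hat\nu(t)\,d\Lambda_\theta(t)$$
is bounded away from zero.

*Under (a).* Lemmas A.5 and A.6 give a zero of $\psi$ at which $\dot\psi\ne0$. By the implicit function theorem, it moves continuously with $\theta$. Let $\Lambda_\theta$ be the point mass there, and use $|\hat\nu|\ge2p-1$.

*Under (b).* Choose $\varepsilon$ such that $\hat\nu$ varies by at most $p/4$ over distances $2\varepsilon$. Take $t_1,\dots,t_N$ from Lemma A.5, with $N\ge2/p$. Take $m$ large and apply Lemma A.2(3) to the points $t_j+jm\kappa$.

Within $2\varepsilon$ of the resulting difference, Lemma A.6 gives a graph $\gamma$ of zeros. On it, $\hat\nu$ never vanishes and $\dot\psi$ is not identically zero. Let $\chi$ be a smooth probability density on $U$, concentrated near a point where $\dot\psi\circ\gamma\ne0$. For nearby networks, the implicit function theorem gives graphs $\gamma_\theta$ that vary continuously in $C^2$ on the support of $\chi$. Let $\Lambda_\theta$ be the image of $\chi$ under $\gamma_\theta$. Then $\mathcal I\ne0$ at the chosen point of $\mathcal Q$.

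It remains to show that $\mathcal I$ is continuous there, although outlier mass may escape to infinity. Write $\mathcal I=\int\Phi\,d\nu$, where
$$\Phi(x)=\int_Uf(y)\,e^{ix\cdot\gamma_\theta(y)}dy$$
and $f$ varies continuously in $L^1$ with $(\theta,\dot\theta,\Gamma)$. Consider a sequence of quadruples converging to the chosen one, with corresponding functions $\Phi_j$.

We claim that $\Phi_j(x_j)\to0$ whenever $\|x_j\|\to\infty$. Pass to a subsequence with $x_j/\|x_j\|\to e$. The analytic function $e\cdot\gamma$ is nonconstant, because the graph lies in no hyperplane. Its gradient therefore vanishes only on a closed null set. Approximate $f$ in $L^1$ by a smooth function supported away from that set. One integration by parts proves the claim.

Thus $\Phi\in C_0$, and $\Phi_j\to\Phi$ uniformly. Vague convergence of the outlier laws now gives convergence of $\mathcal I$.

*Conclusion.* Cover $\mathcal Q$ by finitely many of these neighborhoods. This defines $L$, $R$ and the measures $\Lambda_{\theta',l}$, which we set to zero where they are not defined. It also gives $\max_l|\mathcal I_l|\ge2c$ on $\mathcal Q$ for some $c>0$.

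Given $\theta$ and $\theta'$ at distance $r>0$, rotate $W$ to attain the distance. Then $\theta=\theta'+r\dot\theta$, where $\|\dot\theta\|_F=1$ and $W'^{\mathsf T}\dot W$ is symmetric. On the zeros of $\psi_{\theta'}$ with $\|t\|\le R$, we have $\psi_\theta=r\dot\psi+o(r)$ uniformly, with the derivative taken at $\theta'$. This proves (4) for small $r_0$. ∎

### A.5 PROOF OF THEOREM 4.3

Put $\Delta=q+\sqrt{\log(2/\delta)/n}$. Since $\Theta$ is bounded, we may assume that $\Delta$ is below a constant of our choice. The replacements change the empirical mean of any function bounded by one by at most $2q$.

*The first step.* Before the replacements, $\rho(P_n,P_{\theta,\Gamma,\nu})$ has mean at most $n^{-1/2}$, and one sample changes it by at most $2/n$. By the bounded differences inequality, it is $O(\Delta)$ after the replacements, with probability at least $1-\delta/2$. The fitted law is then within $O(\Delta)$ of the true law.

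The map $(\theta,\Gamma,\nu)\mapsto P_{\theta,\Gamma,\nu}$ is vaguely continuous on a compact set. By Proposition 4.1, $\operatorname{dist}(\theta_0,\theta)\le r_0/4$ when $\Delta$ is small. All candidates in the second step are then within $r_0$ of $\theta$. They include a point $\theta_*$ within $n^{-1/2}$ of $\theta$.

*The second step.* Let $J$ be (3) with the true law in place of $P_n$. Since the ReLU is $1$-Lipschitz, $|\psi_\theta(t)-\psi_{\theta'}(t)|\le\|t\|\operatorname{dist}(\theta,\theta')$. Together with Proposition 4.2, this gives, for every candidate,
$$c\operatorname{dist}(\theta,\theta')\le J(\theta')\le R\operatorname{dist}(\theta,\theta').$$

Each integral in (3) is an empirical mean of a complex function bounded by one. Before the replacements, Hoeffding's inequality gives $\Pr(|J_n(\theta')-J(\theta')|>\tau)\le4Le^{-n\tau^2/4}$.

By a volume bound, at most $(2j+1)^{d(k+1)}$ points of $\mathcal T$ lie within $j/\sqrt n$ of $\theta$. Sum the tail bound over these shells. For a large enough constant $K_1$, with probability at least $1-\delta/2$,
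$$|J_n(\theta')-J(\theta')|\le\tfrac c2\operatorname{dist}(\theta,\theta')+K_1\Delta\qquad\text{for all }\theta'\in\mathcal T.$$
Since $J_n(\hat\theta)\le J_n(\theta_*)$, we obtain
$$\tfrac c2\operatorname{dist}(\theta,\hat\theta)\le\big(R+\tfrac c2\big)n^{-1/2}+2K_1\Delta.$$
Finally, $W\mapsto WW^{\mathsf T}$ is Lipschitz on bounded sets, which gives (5). ∎
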